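\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\qed}{\hfill $\square$ \par}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Ent}{\mathcal{H}}
\newcommand{\ga}{\mathfrak{a}}
\newcommand{\gb}{\mathfrak{b}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\EB}{E_{\mathrm{BP}}}
\newcommand{\EU}{E_{\mathrm{U}}}
\newcommand{\EG}{E_{\mathrm{G}}}

\begin{document}

\title{The Replica Barrier Is the Asymptotically Exact Restart Exponent of Iterative Detectors Near the Critical Point of Gaussian CDMA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a range of loads, belief propagation (BP) in randomly spread code-division multiple access (CDMA) stops at a metastable fixed point. In the replica potential, a barrier of height $\Delta$ separates this point from a better one. We ask how likely a randomized iterative detector is to cross the barrier when the codes, the data and the noise are fixed and typical. We treat $K$ equal-power binary users with Gaussian spreading, in the large-system limit, near the critical point at which the coexistence region ends.

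We show that the best probability per run is $\exp[-K\Delta(1+o(1))]$, where $o(1)$ vanishes as the load and the noise level approach that point. The converse covers every detector that uses $o(K)$ products with the spreading matrix or its transpose, with unlimited computation in between. The exponent is attained by a randomly perturbed BP detector whose number of stages does not depend on $K$. The same law holds, up to $o(\Delta)$ in the exponent, for every intermediate mean-square error. The whole uphill part of the replica potential is thus the cost of rare detection paths.
\end{abstract}

\section{Introduction}

\IEEEPARstart{R}{are} paths of randomized iterative multiuser detectors are the subject of this paper. The static properties of large random CDMA systems were obtained with the replica method by Tanaka \cite{Tanaka} and by Guo and Verd\'u \cite{GuoVerdu}. The formulas for the mutual information and the minimum mean-square error (MSE) have since been proved \cite{ReevesPfister,BKMMZ}. They are expressed through a scalar potential, whose global minimum describes the marginal-posterior-mode (MPM) detector.

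Typical detection dynamics is also well understood. Kabashima's BP-based detector \cite{Kabashima} obeys state evolution \cite{BM,Bolthausen} and descends to the nearest local minimum of the potential. Mimura and Okada \cite{MO} applied generating functional analysis (GFA) to a generic class of detectors, with a stochastic updating rule and external messages. They compared the replica and dynamical methods, and recovered the stationary equations of the former from the path probability, under assumptions on long-time behavior.

Those equations only locate the stationary points of the potential. When two minima coexist, the potential has a further feature, the height of the barrier between them. This barrier is the usual explanation of the hard phase \cite{ZK}, and the Arrhenius law suggests that a crossing has probability $e^{-K\Delta}$. It is not evident that the suggestion is right. An iterative detector need not satisfy detailed balance or decrease any energy, so it might cross more cheaply. On the other hand, the metastable phase is predicted to be glassy \cite{AFUZ}, so the replica-symmetric height might be out of reach.

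Several rigorous results bear on this question. BP is optimal among first-order methods with a fixed number of stages \cite{CMW,MW}. In the spiked Wigner model it is optimal among polynomials of sublinear degree, under a stability condition \cite{FJSW}. Lower bounds for unrestricted matrix--vector algorithms are known for principal component analysis \cite{SER}. Free-energy barriers have been used to bound the mixing of local reversible Markov chains \cite{BWZ,FP}. On the erasure channel, the Maxwell decoder \cite{MMU} passes the BP threshold by guessing bits, and gives an operational meaning to the area rule for the optimal threshold. None of these works identifies the height of the barrier with the optimal exponent of a class of algorithms.

In this paper we make that identification near the critical point of the binary CDMA channel with Gaussian spreading. For the converse we stop an arbitrary detector on its way up, and then continue it on a slightly altered matrix that forces it to settle. The point at which it settles has a Thouless--Anderson--Palmer (TAP) free energy bounded by the replica potential. For achievability we let BP climb in many short steps. Each step is driven by random seeds that are weakly correlated with the slow modes of earlier states. A Parseval identity shows that almost the whole cost of these correlations can be converted into height. Guessing bits before running BP is much more expensive in this regime; see Section~\ref{sec:main}.

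Sections~\ref{sec:model} and \ref{sec:alg} define the channel and the detectors. Section~\ref{sec:main} states the results, and Section~\ref{sec:esp} recalls the rigorous form of the effective single-user process. The converse is derived in Section~\ref{sec:conv} and achievability in Section~\ref{sec:ach}. The lemmas are proved in the appendices.

\section{System Model and Notations}\label{sec:model}

We consider the synchronous $K$-user channel with $N$ chips,
\begin{equation}
y=Sb+\sigma n .
\end{equation}
The bits $b$ are uniform on $\{-1,1\}^K$, the entries of $S\in\R^{N\times K}$ are $\mathcal N(0,1/N)$, and $n\sim\mathcal N(0,I_N)$, all independently. The receiver knows $\sigma>0$. The triple $(S,b,n)$ is called the \emph{instance}. The large-system limit is $K,N\to\infty$ with $K/N\to\beta$, and it is always taken first. Unlike \cite{MO}, we use Gaussian codes. With binary codes, one product of unlimited precision would reveal all of $S$, and Definition~\ref{def:generic} below would impose no restriction.

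The orthogonal projection on a subspace $\X$ is $P_\X$, and $P_\X^\perp=I-P_\X$. Scalar functions act on vectors componentwise. We write $\mathrm Dz$ for the standard Gaussian measure and $\mathcal Q$ for its tail function. For a random variable $U$, $\|U\|^2:=\E U^2$. The positive constants $c,C$ may change from line to line. They are uniform for $(\beta,\sigma)$ near the critical point defined below.

\section{Detection Algorithms}\label{sec:alg}

\subsection{BP-based Detector}

Put
\begin{equation}
\Gamma(E):=\frac1{\sigma^2+\beta E},\qquad
M(s):=1-\int \mathrm Dz\,\tanh(s+\sqrt s z),\qquad F:=M\circ\Gamma .
\end{equation}

\begin{definition}
(BP-based detector) Let $x^0=0$, $z^0=y$, $E_0=1$ and $s_t=\Gamma(E_t)$. The updating rule is
\begin{equation}\label{eq:BP}
x^{t+1}=\tanh\big(s_t(x^t+S^\top z^t)\big),\quad E_{t+1}=F(E_t),\quad
z^{t+1}=y-Sx^{t+1}+\beta s_tE_{t+1}z^t .
\end{equation}\qed
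\end{definition}

The MSE of $x^t$ tends to $E_t$ \cite{BM}. The sequence $E_t$ decreases strictly to the largest fixed point $\EB$ of $F$.

\subsection{Generic Randomized Detector}

\begin{definition}\label{def:generic}
($J$-stage detector) The detector receives $y$ and a random seed independent of the instance. At each of $J$ stages it chooses a vector and obtains its product with $S$ or with $S^\top$. It then outputs $\hat x\in\R^K$. The choices and the output are arbitrary measurable functions of everything seen so far. Its \emph{path probability} at level $E$ is
\begin{equation}
p_K(E):=\Pr\big[\|\hat x-b\|^2\le KE\ \big|\ S,b,n\big].
\end{equation}\qed
\end{definition}

The generic iterative algorithm of \cite{MO} is of this form, also with stochastic updates or random external messages. The mean number of independent restarts until some run reaches level $E$ is $1/p_K(E)$.

\section{Replica Potential Versus Path Probability}\label{sec:main}

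\subsection{The Potential and the Critical Point}

Up to an additive constant, the replica-symmetric potential is
\begin{equation}
\Phi(E):=s-\int\mathrm Dz\,\ln\cosh(s+\sqrt sz)+\frac{\sigma^2s-\ln s}{2\beta},\qquad s=\Gamma(E).
\end{equation}
It satisfies
\begin{equation}\label{eq:dPhi}
\Phi'(E)=-\frac{\beta s^2}{2}\big(F(E)-E\big),\qquad F'(E)=-\beta s^2M'(s).
\end{equation}
The function $-s^2M'(s)$ is positive and analytic on $(0,\infty)$ \cite{GWSV}, and it tends to zero at both ends.

\begin{definition}
(Critical point) Let $s_c$ maximize $-s^2M'(s)$. Put $\beta_c:=-1/(s_c^2M'(s_c))$ and $\sigma_c^2:=1/s_c-\beta_cM(s_c)$. \qed
\end{definition}

Numerically, $\beta_c\approx1.49$ is the load at which coexistence begins. We say that $(\beta,\sigma)$ is in the \emph{coexistence region} if $F$ has exactly three fixed points $\EG<\EU<\EB$, all simple. Then $F(E)>E$ on $(\EU,\EB)$ and $F(E)<E$ on $(\EG,\EU)$. Define
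\begin{equation}
\Delta:=\Phi(\EU)-\Phi(\EB),\qquad \Delta(E):=\Phi(\max\{E,\EU\})-\Phi(\EB).
\end{equation}
The shape of the barrier is described by
\begin{equation}
w:=\EB-\EU,\quad \lambda:=\max_{[\EU,\EB]}\big(F(E)-E\big),\quad \eta:=\lambda/w^2,\quad I:=[\EU-w,\EB+w].
\end{equation}

\begin{lemma}\label{lem:geom}
We have $\sigma_c^2>0$, and the coexistence region accumulates at $(\beta_c,\sigma_c)$. As $(\beta,\sigma)$ tends to this point within the region, $w\to0$, $\eta\to0$ and $\Gamma(\EB)\to s_c$. Moreover $c\lambda w\le\Delta\le C\lambda w$, and on $I$
\begin{equation}\label{eq:flat}
|F(E)-E|\le C\lambda,\qquad |F'(E)-1|\le C\lambda/w .
\end{equation}\qed
\end{lemma}

The proof is in Appendix~\ref{app:geom}.

\subsection{Main Results}

For each $\varepsilon>0$ there is a neighborhood of the critical point such that the next three propositions hold at every point of the coexistence region in that neighborhood.

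\begin{proposition}\label{prop:conv}
(Converse) Let $\EG<E<\EB$. For every sequence of detectors with $o(K)$ stages,
\begin{equation}
p_K(E)\le\exp\big[-K\big(\Delta(E)-\varepsilon\Delta\big)\big]
\end{equation}
with probability tending to one over the instance. \qed
\end{proposition}

\begin{proposition}\label{prop:ach}
(Achievability) Let $\EG<E<\EB$. There is a detector with Gaussian seeds, componentwise processing and a number of stages independent of $K$ such that
\begin{equation}
p_K(E)\ge\exp\big[-K\big(\Delta(E)+\varepsilon\Delta\big)\big]
\end{equation}
with probability tending to one over the instance. \qed
\end{proposition}

Let $P_b(E):=\mathcal Q(\sqrt{\Gamma(E)})$. The \emph{hard phase} is the part of the coexistence region where $\Phi(\EG)<\Phi(\EB)$. There, Tanaka's bit error rate (BER) for the MPM detector is $P_b(\EG)$, whereas BP attains only $P_b(\EB)$.

\begin{proposition}\label{prop:ber}
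(Bit error rate) In the hard phase, let $P_b(\EG)<P\le P_b((\EG+\EU)/2)$. Propositions~\ref{prop:conv} and \ref{prop:ach} hold, with $\Delta$ in place of $\Delta(E)$, for the probability of outputting hard decisions with BER at most $P$. \qed
\end{proposition}

Thus $e^{K\Delta(1+o(1))}$ restarts are necessary and sufficient for one of the runs to come arbitrarily close to the MPM performance. For comparison, suppose that a fraction $\phi$ of the bits is guessed before BP is run. A correct guess replaces $F$ by $(1-\phi)F$, so removing the barrier requires $\phi\ge c\lambda$. The resulting exponent exceeds $\Delta$ by a factor of order $1/w$, which diverges at the critical point.

The propositions concern independent runs. They do not bound algorithms that read the whole matrix, and we do not address how to single out the successful run.

\section{Effective Single-User Process}\label{sec:esp}

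We use the following rigorous form of GFA. It is the master theorem of \cite{Yang} (Theorem 2.10 and its extension to unequal dimensions), which builds on \cite{Bolthausen,BM}.

\begin{fact}\label{fact}
Start from $b$, $n$ and finitely many independent standard Gaussian seeds in $\R^K$. Apply a fixed finite sequence of products with $S$ or $S^\top$, and of smooth componentwise maps with polynomially bounded derivatives. Attach a scalar \emph{user variable} to each vector in $\R^K$ and a \emph{chip variable} to each vector in $\R^N$, as follows. An initial vector has the law of its entries, and componentwise maps act on the variables. If $u$ and $z$ have variables $U$ and $Z$, then $Su$ and $S^\top z$ have variables
\begin{equation}\label{eq:rules}
\ga(U)+\beta\sum_{Z'}\E\Big[\frac{\partial U}{\partial \gb(Z')}\Big]Z',\qquad
\gb(Z)+\sum_{U'}\E\Big[\frac{\partial Z}{\partial \ga(U')}\Big]U'.
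\end{equation}
The sums run over previously multiplied vectors. The families $\ga,\gb$ are centered Gaussian and independent of the initial variables, with $\E[\ga(U)\ga(U')]=\beta\E[UU']$ and $\E[\gb(Z)\gb(Z')]=\E[ZZ']$. Empirical averages of polynomially bounded functions of the vectors converge almost surely to the corresponding expectations. \qed
\end{fact}

The sums in (\ref{eq:rules}) are the Onsager reactions. The maps $\ga,\gb$ extend linearly, and we put $g(U):=\gb(\ga(U))$.

\begin{definition}
(State) A \emph{state} $\alpha$ is a pair $(x,z)$ whose variables satisfy $Z=\sigma n+\ga(b-X)$. Its \emph{level} is $E_\alpha:=\|b-X\|^2$. With $s_\alpha:=\Gamma(E_\alpha)$, put
\begin{gather*}
G_\alpha:=\gb(Z),\quad r_\alpha:=b+G_\alpha,\quad m_\alpha:=\tanh(s_\alpha r_\alpha),\quad e_\alpha:=b-m_\alpha,\\
W_\alpha:=s_\alpha(1-m_\alpha^2),\quad \rho_\alpha(U):=\E[U(b-X)],\quad \kappa_{\alpha\alpha'}:=\beta\E[W_\alpha W_{\alpha'}].
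\end{gather*}\qed
\end{definition}

By (\ref{eq:rules}), $x+S^\top z$ has variable $r_\alpha$, and $\Var\, G_\alpha=1/s_\alpha$. One BP step (\ref{eq:BP}) therefore maps any state $\alpha$ to a state $\alpha+$ with estimate $m_\alpha$ and level $F(E_\alpha)$. The \emph{age} of a state is the number of consecutive BP steps that led to it.

We have $\kappa_{\alpha\alpha}=F'(E_\alpha)$ and $\Cov(g(U),G_\alpha)=\beta\rho_\alpha(U)$. Let $T_\alpha U:=-W_\alpha g(U)$ and $\dot W:=dW/dr$. Gaussian integration by parts gives
\begin{align}
\rho_{\alpha'+}(T_\alpha U)&=\kappa_{\alpha\alpha'}\rho_{\alpha'}(U)-\beta\E[\dot W_\alpha e_{\alpha'}]\rho_\alpha(U),\label{eq:stein}\\
\|T_\alpha U\|^2&\le\kappa_{\alpha\alpha}\|U\|^2+C\rho_\alpha(U)^2.\label{eq:norm}
\end{align}
The last term of (\ref{eq:stein}) vanishes when $\alpha=\alpha'$.

Call two states \emph{nested} if $\E[(b-X)(b-X')]$ equals the smaller of their levels. Then one of the two fields $r$ is the other plus independent noise, and so their successors are nested too. By induction, all iterates of (\ref{eq:BP}) are nested.

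\section{Analysis for Generic Detectors}\label{sec:conv}

In this section $o(\cdot)$ refers to $K\to\infty$. It suffices to treat $\EU\le E<\EB$. We set
\begin{equation}
u:=\sqrt\Delta,\qquad \mu:=\eta^{2/5}w,\qquad \bar\sigma^2:=\sigma^2+\mu,\qquad \bar\Gamma(E):=1/(\bar\sigma^2+\beta E).
\end{equation}

\subsection{TAP Free Energy of a Typical Instance}

For $m\in[-1,1]^K$, let $\Ent(m)$ be the entropy of the product measure on $\{-1,1\}^K$ with mean $m$, minus $K\ln2$. This function is $1$-strongly concave. Define
\begin{equation}
\Psi(m):=-\frac{\|y-Sm\|^2}{2\sigma^2}-\frac N2\ln\Big(\sigma^2+\frac{K-\|m\|^2}{N}\Big)+\Ent(m).
\end{equation}

\begin{lemma}\label{lem:tap}
With probability tending to one, every $m\in[-1,1]^K$ satisfies
\[
\Psi(m)\le-K\Phi\big(\|b-m\|^2/K\big)+C|\langle b-m,m\rangle|+o(K).
\]\qed
\end{lemma}

Gaussian comparison was applied to this free energy in \cite{CFLM}. We give the short proof in Appendix~\ref{app:tap}.

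The lemma is useful only at estimates that have stopped improving, and a detector may pass the top of the barrier without stopping. We therefore continue it in an experiment that is slightly less informative.

\subsection{The Damped Experiment}

We maintain subspaces $\X\subset\R^K$ and $\Z\subset\R^N$ with $y\in\Z$ and $S\X\subset\Z$. At stage $0$, $\X=\{0\}$ and $\Z=\mathrm{span}(y)$. A request for $Sx$ adds $x$ to $\X$ and $Sx$ to $\Z$. A request for $S^\top z$ adds $z$ to $\Z$. After every stage $P_\Z S$ is revealed, and a redundant request is replaced by an arbitrary new one. These conventions only give the detector more information. The \emph{transcript} consists of the seed, $y$ and everything revealed. Put
\[
\hat E_j:=\|P_{\X_j}^\perp b\|^2/K .
\]

At stages $1,\dots,t+1$ we request the products with the BP estimates $x^1,\dots,x^{t+1}$. The requests of the detector come next, and its output is treated as one more request. The total number of stages is still $o(K)$, and success implies $\hat E_j\le E$ for some $j$.

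Fix a stage $\tau\ge t+1$. Write $\X_*,\Z_*,E_*$ for $\X_\tau,\Z_\tau,\hat E_\tau$, and put $v:=P_{\X_*}^\perp b$. Given $b$ and the transcript, the unexplored block $P_{\Z_*}^\perp S$ has independent centered Gaussian rows in an orthonormal basis of $\Z_*^\perp$, with covariance
\begin{equation}\label{eq:rows}
\frac1N\Big(P_{\X_*}^\perp-\frac{vv^\top}{N\sigma^2+\|v\|^2}\Big).
\end{equation}
This is the Gaussian conditioning formula of \cite{Bolthausen,BM}, applied to $[\sqrt NS,n]$. Define a matrix $B$ by
\begin{equation}\label{eq:B}
P_{\Z_*}^\perp S=B\Big(I-\vartheta\frac{vv^\top}{\|v\|^2}\Big),\qquad
(1-\vartheta)^2=\frac{\sigma^2(N\bar\sigma^2+\|v\|^2)}{\bar\sigma^2(N\sigma^2+\|v\|^2)},\quad 0\le\vartheta<1,
\end{equation}
where the rank-one term is omitted if $v=0$. The rows of $B$ have covariance (\ref{eq:rows}) with $\bar\sigma$ in place of $\sigma$. After stage $\tau$, we answer all requests with $P_{\Z_*}S+B$ instead of $S$.

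The posterior of $b$ is explicit. At stage $\tau$, the likelihood is the Gaussian density of $y-Sb$ averaged over the unexplored block under its prior law. Since $P_{\Z_*}^\perp y=0$, it is proportional to
\[
\exp\big[-\|P_{\Z_*}(y-Sb)\|^2/2\sigma^2\big]\,(\sigma^2+\|v\|^2/N)^{-(N-\dim\Z_*)/2}.
\]
Relative to the same prior law, $B$ has density proportional to
\[
\exp\big[-\|Bb\|^2/2\bar\sigma^2\big]\,(\bar\sigma^2+\|v\|^2/N)^{(N-\dim\Z_*)/2}.
\]
We average this in the same way over the part of $B$ that remains unexplored. At stage $j\ge\tau$, the posterior is then proportional to $\exp[\ell_j(b)+o(K)]$, uniformly in $b$, where
\begin{equation}\label{eq:ell}
\ell_j(m):=-\frac{\|P_{\Z_*}(y-Sm)\|^2}{2\sigma^2}-\frac{\|P_{\Z_j}Bm\|^2}{2\bar\sigma^2}
-\frac N2\ln\frac{(\sigma^2+d_\tau(m))(\bar\sigma^2+d_j(m))}{\bar\sigma^2+d_\tau(m)}
\end{equation}
and $d_j(m):=(K-\|P_{\X_j}m\|^2)/N$. For $j<\tau$ the same formula holds with $\tau$ replaced by $j$.

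The function $\ell_j$ depends only on the projection of $m$ on a subspace $\V_j$ of dimension $o(K)$. This subspace is spanned by $\X_j$ and the rows of the revealed matrices. When $\|y\|/\sqrt N$ and the norms of the revealed matrices are at most $C$, we have on $[-1,1]^K$
\begin{equation}\label{eq:smooth}
\|\nabla\ell_j\|\le C\sqrt K,\qquad \|\nabla^2\ell_j\|\le C .
\end{equation}

\subsection{Posterior Weights and Local Fields}

The next lemma is a mean-field estimate of the kind developed in \cite{CD,EG}.

\begin{lemma}\label{lem:mf}
Let $\pi\propto\exp[\ell+o(K)]$ on $\{-1,1\}^K$, where $\ell$ satisfies (\ref{eq:smooth}) and depends only on $P_\V m$, with $\dim\V=o(K)$.

(a) Let $\mathcal C\subset[-1,1]^K$ be closed and convex, with $P_\V\mathcal C$ of diameter at most $2\epsilon\sqrt K$. If $m$ maximizes $\Ent$ on $\mathcal C$, then
\[
\ln\pi(\mathcal C)\le\ell(m)+\Ent(m)-\max_{[-1,1]^K}(\ell+\Ent)+C\epsilon K+o(K).
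\]

(b) For large $K$, $\|P_\V(b-\tanh\nabla\ell(b))\|\le Cu\sqrt K$ outside a set of $\pi$-probability $e^{-2K\Delta}$. \qed
\end{lemma}

Let $h_j:=\nabla\ell_j(b)$ be the local field at the true bits. Put $\hat s_j:=\Gamma(\hat E_j)$ for $j\le\tau$, and $\hat s_j:=\Gamma(E_*)+\bar\Gamma(\hat E_j)-\bar\Gamma(E_*)$ for $j>\tau$.

\begin{lemma}\label{lem:field}
Fix $\tau$ and a rule for choosing $o(K)$ requests from the transcript. On the event $\|[\sqrt NS,n]\|\le C\sqrt N$, the following hold for all $j\ge t$, outside a set of probability $e^{-2K\Delta}$:
\begin{align}
\|\tanh h_j-\tanh h_t\|&\le\sqrt K\Big(\sqrt{M(\hat s_t)-M(\hat s_j)}+Cu\Big),\label{eq:f1}\\
\|\tanh h_j\|_1&\le K\big(1-2\mathcal Q(\sqrt{\hat s_j})+Cu\big),\label{eq:f2}\\
\|P_{\Z_j}Bb\|&\le\bar\sigma^2\sqrt{N(\hat s_j-\hat s_\tau)}+Cu\sqrt K\qquad(j>\tau).\label{eq:f3}
\end{align}\qed
\end{lemma}

These lemmas are proved in Appendices~\ref{app:mf} and \ref{app:field}.

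\subsection{Derivation of Proposition \ref{prop:conv}}

\emph{Typical instances.} The BP iterates are nested and have distinct levels. Hence the limiting Gram matrices of $x^1,\dots,x^t$ and of $z^0,\dots,z^t$ are nonsingular, and
\[
P_{\X_t}b=x^t+o(\sqrt K),\qquad P_{\Z_t}n=\sigma s_tz^t+o(\sqrt K).
\]
Since $h_t=S^\top P_{\Z_t}n/\sigma+\hat s_tP_{\X_t}b+o(\sqrt K)$, we obtain
\begin{equation}\label{eq:warm}
\tanh h_t=x^{t+1}+o(\sqrt K),\qquad \hat s_t\to s_t,\qquad \|b-x^{t+1}\|^2/K\to E_{t+1},\qquad \hat E_{t+1}\to E_{t+1}.
\end{equation}
By (\ref{eq:BP}), the limit of $\|y-Sx^{t+1}\|^2/N$ tends to $\sigma^4\Gamma(\EB)$ as $t\to\infty$. The limit of $\Psi(x^{t+1})/K$ therefore tends to $-\Phi(\EB)$. Fix $t$ so that $E_t<\EB+w$ and, with probability tending to one,
\begin{equation}\label{eq:base}
\Psi(x^{t+1})\ge-K(\Phi(\EB)+\eta\Delta).
\end{equation}
Let $\mathcal G$ be the event that (\ref{eq:warm}), (\ref{eq:base}), Lemma~\ref{lem:tap} and the norm bound of Lemma~\ref{lem:field} all hold. It depends only on the instance, and its probability tends to one.

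\emph{Requests after stage $\tau$.} Fix a small $\epsilon>0$, and run $\lceil2/\epsilon^2\rceil$ further stages. At stage $j\ge\tau$, take a point $a_j$ from an $\epsilon\sqrt K$-net of the ball of radius $\sqrt K$ in $\V_j$. Let $m_j$ maximize $\Ent$ on
\[
\mathcal C_j:=\{m\in[-1,1]^K:\ \|P_{\V_i}m-a_i\|\le\epsilon\sqrt K\ \text{ for }\tau\le i\le j\}.
\]
The request at stage $j+1$ is the product with $m_j$, or is arbitrary if $\mathcal C_j$ is empty.

A \emph{plan} consists of $\tau$ and the indices of these net points. There are $e^{o(K)}$ plans. For each fixed plan the requests are functions of the transcript, so the posterior formula applies. We apply Lemma~\ref{lem:field}, and Lemma~\ref{lem:mf}(b) with $\V=\V_j+\X_{j+1}$, to all plans and stages. The exceptional part of $\mathcal G$ has probability at most $e^{-2K\Delta+o(K)}$, and we discard it.

Suppose that the detector produces some $\hat E_j\le E$. Choose the plan in which $\tau$ is the first such stage and $b\in\mathcal C_j$ for all $j\ge\tau$.

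\emph{The damped experiment stays near level $E$.} For $j\ge t$ we have $x^{t+1}\in\X_{j+1}$, so
\[
\|b-x^{t+1}\|^2-K\hat E_{j+1}=\|P_{\X_{j+1}}(b-x^{t+1})\|^2 .
\]
Lemma~\ref{lem:mf}(b), (\ref{eq:f1}) and (\ref{eq:warm}) now give
\begin{equation}\label{eq:step}
M(\hat s_t)-\hat E_{j+1}\le\Big(\sqrt{M(\hat s_t)-M(\hat s_j)}+Cu\Big)^2 .
\end{equation}
Put $\delta_j:=E_*-\hat E_j$ for $j>\tau$, and $\delta_j:=0$ otherwise. Then $\Gamma(\hat E_j)-\hat s_j\ge c\mu\delta_j$, and hence $M(\hat s_j)\ge F(\hat E_j)+c\mu\delta_j$. As long as $\hat E_j\in I$, (\ref{eq:flat}) and (\ref{eq:step}) imply
\[
\hat E_j\ \ge\ \hat E_{j+1}\ \ge\ \hat E_j+c\mu\delta_j-Cu\sqrt w ,
\]
where we used $\lambda+u^2\le Cu\sqrt w$. By Lemma~\ref{lem:geom}, $u\sqrt w\le C\eta^{1/2}w^2$. One stage therefore lowers $\hat E_j$ by at most $C\eta^{1/2}w^2$, and $\delta_j\le C\eta^{1/10}w$. By induction $\hat E_j$ never leaves $I$, and
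\begin{equation}\label{eq:near}
E-C\eta^{1/10}w\le\hat E_j\le E\qquad(j\ge\tau).
\end{equation}

\emph{The damped experiment settles.} The sets $\mathcal C_j$ decrease, so strong concavity gives $\Ent(m_{j-1})-\Ent(m_j)\ge\|m_j-m_{j-1}\|^2/2$. Since $-K\ln 2\le\Ent\le0$, some $j>\tau$ has $\|m_j-m_{j-1}\|\le\epsilon\sqrt K$. Fix this $j$, and write $m=m_j$ and $\delta=\delta_j$. We have $m_{j-1}\in\X_j$ and $b,m\in\mathcal C_j$. Thus, up to vectors of norm $C\epsilon\sqrt K$,
\[
m=P_{\X_j}b,\qquad Bm=P_{\Z_j}Bm=P_{\Z_j}Bb .
\]
In particular, $\langle b-m,m\rangle=O(\epsilon K)$ and $\|b-m\|^2=K\hat E_j+O(\epsilon K)$.

\emph{Damping costs little free energy.} In this paragraph we omit errors $O(\epsilon K)+o(K)$. Put $R:=\|P_{\Z_j}Bb\|^2$ and $d:=\bar\Gamma(\hat E_j)-\bar\Gamma(E_*)$, so that $c\delta\le d\le C\delta$. We have $\langle v,m\rangle=K\delta$ and $Bv=Bb$. By (\ref{eq:B}),
\[
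\|P_{\Z_*}^\perp Sm\|^2=R\Big(1-\frac{2\vartheta\delta}{E_*}\Big)+O(K\mu^2\delta^2),\qquad
2\vartheta=\frac{\mu\beta E_*\Gamma(E_*)}{\sigma^2}+O(\mu^2).
\]
The quadratic terms of $\Psi(m)-\ell_j(m)-\Ent(m)$ therefore sum to
\[
\frac{R}{2\bar\sigma^2}-\frac{\|P_{\Z_*}^\perp Sm\|^2}{2\sigma^2}
=-\frac{\mu R}{2\bar\sigma^4}\big(1-\beta\Gamma(E_*)\delta+O(\mu)\big)+O(K\mu^2\delta^2).
\]
The logarithmic terms sum to
\[
\frac N2\int_0^\mu\Big(\frac1{\sigma^2+x+\beta\hat E_j}-\frac1{\sigma^2+x+\beta E_*}\Big)dx\ \ge\ \frac{N\mu d}{2}.
\]
By (\ref{eq:f3}), $R\le N\bar\sigma^4(d+Cu\sqrt\delta+Cu^2)$. The terms of order $\mu d$ cancel, and the term of order $\mu\delta^2$ is positive:
\begin{align*}
\Psi(m)-\ell_j(m)-\Ent(m)&\ge K\mu\big(c\delta^2-C\mu\delta-Cu\sqrt\delta-Cu^2\big)\\
&\ge-CK\mu\big(\mu^2+u^{4/3}\big)\ \ge\ -CK\eta^{1/15}\Delta .
\end{align*}
The last step uses $c\eta w^3\le\Delta\le C\eta w^3$.

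\emph{The path probability.} By (\ref{eq:dPhi}), (\ref{eq:flat}) and (\ref{eq:near}), $|\Phi(\hat E_j)-\Phi(E)|\le C\eta^{1/10}\Delta$. Take $\epsilon=\eta\Delta$. With Lemma~\ref{lem:tap}, we have shown that for some plan and some $j$,
\begin{equation}\label{eq:rare}
b\in\mathcal C_j\quad\text{and}\quad \ell_j(m_j)+\Ent(m_j)\le-K\big(\Phi(E)-C\eta^{1/15}\Delta\big).
\end{equation}
On the other hand $x^{t+1}\in\X_*$, so $\ell_j(x^{t+1})+\Ent(x^{t+1})=\Psi(x^{t+1})$.

Now fix a plan and a stage $j$. The set $\mathcal C_j$, the inequality in (\ref{eq:rare}), and the conditions (\ref{eq:smooth}) and (\ref{eq:base}) are determined by the transcript. When these inequalities hold, Lemma~\ref{lem:mf}(a) bounds the posterior probability of $b\in\mathcal C_j$ by $\exp[-K(\Delta(E)-C\eta^{1/15}\Delta)]$. Summing over plans and stages gives
\begin{equation}\label{eq:final}
\Pr\big[\mathcal G,\ \text{the detector produces some }\hat E_j\le E\big]\le\exp\big[-K(\Delta(E)-C\eta^{1/15}\Delta)+o(K)\big].
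\end{equation}
This bounds $\E[1_{\mathcal G}\,p_K(E)]$. Since $\eta\to0$ at the critical point, Markov's inequality proves Proposition~\ref{prop:conv}.

\section{Analysis for a Randomly Perturbed BP Detector}\label{sec:ach}

We construct a detector that succeeds when its Gaussian seeds are shifted by suitable functions of the instance. The price of the shift then bounds the path probability for unshifted seeds. The detector never computes the shift. Its coefficients are deterministic numbers, evaluated by Fact~\ref{fact} for the shifted run.

In this section $o(\cdot)$ refers to the approach to the critical point, unless stated otherwise, and constants may depend on $\varepsilon$. We use three time scales,
\[
L:=\lceil\eta^{-1/10}/w\rceil,\qquad n_0:=\lceil\eta^{-1/5}/w\rceil,\qquad n_1:=\lceil\eta^{-3/10}/w\rceil .
\]
They satisfy
\begin{equation}\label{eq:scales}
1/w\ll L\ll n_0\ll n_1,\qquad n_1^2\lambda\to0,\qquad n_1\lambda/w\to0 .
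\end{equation}
All states compared below have levels within $O(1/L)$ of $[\EU,\EB]$. By (\ref{eq:flat}), $O(n_1)$ BP steps change such a level by $o(1/L)$, and a product of $O(n_1)$ factors $\kappa_{\alpha\alpha}$ tends to one.

Write $s=s_c$. At the critical point $\beta\E W^2=1$, and $s^2M'(s)$ is stationary. The formulas $s^2M'=-\E W^2$ and $s^4M''=2s\E W^3-\E\dot W^2$ of \cite{GWSV} then show that, at this point,
\begin{equation}\label{eq:omega}
\omega:=\beta\E W^3-1=\frac{\beta}{2s}\E\dot W^2>0 .
\end{equation}

\subsection{Slow Modes of a State}

The \emph{separation} of a state $\alpha'$ from a state $\alpha$ is $k:=\beta s\omega L(E_\alpha-E_{\alpha'})$. We only consider $-o(1)\le k\le C$. The following lemma says that BP makes any two such states almost nested, whatever their histories.

\begin{lemma}\label{lem:nest}
If $\alpha$ and $\alpha'$ have age at least $n_0$, then
\[
\Cov(G_\alpha,G_{\alpha'})=\frac1{s_{\alpha'}}+o(1/L),\qquad \kappa_{\alpha\alpha'}=1-\frac kL+o(1/L),\qquad \E[\psi(r_\alpha)e_{\alpha'}]=o(1/L).
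\]
The last estimate is uniform over functions $\psi$ that are bounded by a fixed constant together with their first two derivatives. \qed
\end{lemma}

To a state $\alpha$ we attach the variables
\begin{equation}\label{eq:chain}
H_0:=W_\alpha e_\alpha,\qquad Y_0:=g(H_0)-G_\alpha,\qquad H_j:=-W_\alpha Y_{j-1},\qquad Y_j:=g(H_j)\quad(1\le j\le L).
\end{equation}
Vectors with these variables can be computed from the instance and the past of the run. One multiplies by $S$ and by $S^\top$, and subtracts the reactions in (\ref{eq:rules}).

\begin{lemma}\label{lem:chain}
Let $\alpha$ and $\alpha'$ have age at least $2n_0$. Put $R_0:=1$ and $R_j:=-(k/L)e^{-kj/L}$ for $j\ge1$. Uniformly in $0\le j,j'\le L$,
\begin{equation}\label{eq:Ycov}
\Cov(Y_j,Y_{j'})=\Big(\frac\omega s+o(1)\Big)\delta_{jj'}+o(1/L),\qquad \rho_{\alpha'+}(Y_j)=O(1/L).
\end{equation}
Moreover, for $W_*\in\{W_\alpha,W_{\alpha'}\}$,
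\begin{equation}\label{eq:R}
\sum_{j=0}^L\Big(\big|\beta s\,\rho_{\alpha'+}(H_j)-R_j\big|+\big|\beta s\,\rho_{\alpha'+}(W_*H_j)-(1+\omega)R_j\big|\Big)=o(1).
\end{equation}\qed
\end{lemma}

These lemmas are proved in Appendices~\ref{app:nest} and \ref{app:chain}.

\subsection{Shape of the Shift}

For a smooth function $\varphi$ with compact support in $(0,\infty)$, and for $k>0$, define
\begin{equation}\label{eq:Lambda}
q_k(x):=k\int_0^\infty e^{-kx'}\varphi(x+x')\,dx'-\varphi(x),\qquad
\Lambda(k):=\int_0^\infty\!\!\int_0^\infty e^{-k|x-x'|}q_k(x)q_k(x')\,dx\,dx' .
\end{equation}
The function $\Lambda$ is continuous and nonnegative. It will measure the help that one seed gives to a state at separation $k$.

Normalize $\int\varphi^2=1$, and translate $\varphi$ to the right. Then $\Lambda(k)$ tends to the same double integral over $\R^2$. By Parseval's identity this equals
\[
\frac1{2\pi}\int\frac{2k\nu^2}{(k^2+\nu^2)^2}|\hat\varphi(\nu)|^2d\nu,
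\qquad\text{and}\qquad \int_0^\infty\frac{2k\nu^2}{(k^2+\nu^2)^2}\,dk=1\quad(\nu\ne0).
\]
By Fatou's lemma, some translate has $\int_0^\infty\Lambda>1-\varepsilon$. This integral is unchanged by $\varphi(x)\mapsto\sqrt a\,\varphi(ax)$, so we may take the support inside $(0,1)$. Fix such a $\varphi$. Then fix $0<k_1<k_2$ and a spacing $d>0$ such that, for every offset $k_0$,
\begin{equation}\label{eq:riemann}
d\sum_{k\in(k_0+d\mathbb Z)\cap[k_1,k_2]}\Lambda(k)\ge1-\varepsilon .
\end{equation}

Certain states $\alpha$ of age at least $3n_0$ will serve as \emph{anchors}. Each anchor receives its own seed $\xi$ and an amplitude $\theta$ of order $\sqrt\lambda/L$. In the shifted run, the seed has variable $\xi+V$, where
\begin{equation}\label{eq:V}
V:=\frac\theta\beta\sum_{j=1}^{L}\varphi(j/L)Y_j,\qquad \frac12\|V\|^2=\frac{\omega\theta^2L}{2\beta^2s}(1+o(1)).
\end{equation}
The second formula follows from (\ref{eq:Ycov}).

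\subsection{Probes}

A \emph{probe} of the anchor $\alpha$ is a pair $(p,\zeta)$ computed by the detector. Its variables have the form $P$ and $\ga(U)$, where $U=P+h$ and $h$ is a linear combination of the $H_j$. The term $h$ is a reaction caused by the shift, which the detector does not cancel.

Initially $p$ is the seed and $\zeta=Sp$. By (\ref{eq:rules}) and (\ref{eq:V}), $h=\theta\sum_j\varphi(j/L)H_j$. A \emph{probe step with state $\alpha_*$} is
\begin{equation}\label{eq:probe}
p'=-W_{\alpha_*}\circ(S^\top\zeta-p),\qquad \zeta'=Sp'+\beta\E[W_{\alpha_*}]\zeta-a\,z_\alpha-a_*z_{\alpha_*}.
\end{equation}
Here $\circ$ is the componentwise product with the vector whose variable is $W_{\alpha_*}$. The constants $a,a_*$ are chosen to cancel the reactions of $Sp'$ that come from $G_\alpha$ and $G_{\alpha_*}$.

The variable of $p'$ is $-W_{\alpha_*}(g(U)+h)$. The reaction that comes from $g(U)$ is cancelled by the term in $\zeta$. The only remaining reactions come from $g(H_{j-1})$ inside $H_j$. Thus $(p',\zeta')$ is again a probe, and if $h=\sum_jc_jH_j$, then
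\begin{equation}\label{eq:proberec}
h'=\kappa_{\alpha\alpha_*}\sum_{j\ge1}c_jH_{j-1},\qquad U'=T_{\alpha_*}U+f,\qquad f:=h'-W_{\alpha_*}h .
\end{equation}
In particular, $h=0$ after $L$ steps.

A \emph{period} consists of $3n_0+n_1+L$ consecutive BP steps, with states $\alpha_0,\alpha_1,\dots,\alpha_{\rm end}$. An anchor is \emph{active} if the separation $k$ of $\alpha_0$ from it lies in $[k_1,k_2]$. For each active anchor $\alpha$, each $t$ with $3n_0<t\le3n_0+n_1$, and each $0\le l<L$, the detector launches a probe at time $t$. The probe makes one step (\ref{eq:probe}) with every later BP step. Its first $l$ steps use $\alpha_*=\alpha$, and the remaining ones use the current state. Let $U^{t,l}$ be its variable at the end of the period.

We first find the correlation of $U^{t,l}$ with the error, and then its covariances.

\emph{Signal part.} By (\ref{eq:proberec}) and Lemma~\ref{lem:nest}, after $i\le L$ steps
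\[
h=\theta_i\sum_j\varphi\Big(\frac{i+j}{L}\Big)H_j,\qquad \theta_i=\theta\big(e^{-k(i-l)_+/L}+o(1)\big).
\]
Let $f_i$ be the term $f$ of the next step. By (\ref{eq:R}) and the smoothness of $\varphi$,
\begin{equation}\label{eq:inject}
\beta s\,\rho_{\alpha_{t+i+1}}(f_i)=-\omega\theta_i\sum_j\varphi\Big(\frac{i+j}L\Big)R_j+o(\theta)=\omega\theta_iq_k(i/L)+o(\theta).
\end{equation}
The initial value of $\rho(U)$ is $O(\theta)$ by Lemma~\ref{lem:chain}.

We propagate $\rho(U)$ with (\ref{eq:stein}). During the first $l$ steps, the coefficient of the last term of (\ref{eq:stein}) is $o(1/L)$. The same recursion, with injections of size $O(\theta)$, holds along the $L$ predecessors of $\alpha$. Induction on $i$ gives $|\rho_\alpha(U)|\le C\theta L$, so that last term is $o(\theta)$. Hence each of the first $l$ steps multiplies $\rho(U)$ by $1-k/L+o(1/L)$, up to an error $o(\theta)$. Each later step multiplies it exactly by a factor $\kappa_{\alpha_*\alpha_*}$. Summing (\ref{eq:inject}) gives
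\begin{equation}\label{eq:signal}
\rho_{\alpha_{\rm end}}(U^{t,l})=A\int_0^1e^{-k|l/L-x|}q_k(x)\,dx+o(\sqrt\lambda),\qquad A:=\frac{\omega\theta L}{\beta s}.
\end{equation}

\emph{Noise part.} Call $T_{\gamma_i}\cdots T_{\gamma_1}\xi$ a \emph{word} of length $i$ if each state $\gamma_j$ has age at least $j$. We claim that $\rho_\gamma$ vanishes on words of length $i$ whenever $\gamma$ has age at least $i+1$. For $i=0$ this holds because $\xi$ is independent of $b$ and of the family $\gb$. The induction step is (\ref{eq:stein}).

Now let $T_\gamma U$ and $T_{\gamma'}U'$ be words, the first no longer than the second. By the claim, $g(U)$ is independent of $(b,G_\gamma,G_{\gamma'})$. Therefore
\[
\E[T_\gamma U\,T_{\gamma'}U']=\kappa_{\gamma\gamma'}\E[UU'].
\]
It follows that words of different lengths, or with different seeds, are orthogonal.

By (\ref{eq:proberec}), $U^{t,l}$ is a word $\Omega^{t,l}$ plus a remainder proportional to $\theta$. Lemma~\ref{lem:nest} gives
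\begin{equation}\label{eq:gram}
\E[\Omega^{t,l}\Omega^{t',l'}]=\delta_{tt'}\big(e^{-k|l-l'|/L}+o(1)\big).
\end{equation}
The remainder starts with norm $O(\theta\sqrt L)$, and it receives $L$ terms $f_i$ of norm $O(\theta\sqrt L)$, by (\ref{eq:Ycov}). At every step its value under $\rho_{\alpha_*}$ is $O(\theta L)$. So (\ref{eq:norm}) yields
\begin{equation}\label{eq:rem}
\|U^{t,l}-\Omega^{t,l}\|^2\le C(\theta^2L^3+n_1\theta^2L^2)\le Cn_1\lambda .
\end{equation}

\subsection{Derivation of Proposition \ref{prop:ach}}

Put $E':=\max\{E,\EU\}$. Take a grid of levels with spacing $d/(\beta s\omega L)$ that covers $[E',\,\EB+(k_2+1)/(\beta s\omega L)]$. The anchor of a grid level $E^{(i)}$ is the first state of age at least $3n_0$ whose level is at most $E^{(i)}$. Its amplitude is fixed, through (\ref{eq:signal}), by
\begin{equation}\label{eq:amp}
A_i^2=\frac{d}{1-\varepsilon}\Big[\big(F(E^{(i)})-E^{(i)}\big)_++\varepsilon\lambda\Big].
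\end{equation}
Every anchor will lie within $o(1/L)$ of its grid level. We may therefore compute the separations $k_i$, and decide which anchors are active, from the grid levels.

The detector first runs BP until the level is below $\EB+\lambda$. By (\ref{eq:flat}), BP needs at least $cw/\lambda\gg n_0$ steps to descend from $\EB+w$ to the top of the grid. The anchors above the current level thus exist and lie within $C\lambda$ of their grid levels.

The detector then runs successive periods. At the end of each period it forms the combination $(p,\zeta)$ of the probes whose variable is
\[
P=\sum_{i\ {\rm active}}A_i\sum_t\frac1L\sum_{l=0}^{L-1}q_{k_i}(l/L)\,U_i^{t,l},
\]
and it replaces $(x,z)$ by $(x+p,z-\zeta)$. All the terms $h$ have vanished, so the new pair is a state. Its level is lower by $2\rho_{\alpha_{\rm end}}(P)-\|P\|^2$.

The number of active anchors is bounded. By (\ref{eq:rem}), the remainders contribute at most $Cn_1^{3/2}\lambda=o(\sqrt{n_1\lambda})$ to $\|P\|$. The kernels in (\ref{eq:signal}) and (\ref{eq:gram}) coincide, so both $\rho_{\alpha_{\rm end}}(P)$ and $\|P\|^2$ equal
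\[
n_1\Big(\sum_{i\ \rm active}A_i^2\Lambda(k_i)+o(\lambda)\Big).
\]
Let $\tilde E$ be the level at the start of the period. By (\ref{eq:flat}), (\ref{eq:riemann}) and (\ref{eq:amp}), the perturbation lowers the level by at least
\[
n_1\big[(F(\tilde E)-\tilde E)_++\varepsilon\lambda-o(\lambda)\big].
\]
The BP steps of the period raise it by at most $n_1[(F(\tilde E)-\tilde E)_++o(\lambda)]$.

The net decrease per period is thus at least $n_1\varepsilon\lambda/2$. All changes within a period are $O(n_1\lambda)=o(1/L)$. Hence every later anchor lies within $o(1/L)$ of its grid level, and it exists before it becomes active. After finitely many periods the level is below $E'$. If $E<\EU$, further BP steps bring it below $E$, since they converge to $\EG$. The detector outputs the last estimate. Its number of stages does not depend on $K$, and by Fact~\ref{fact} the shifted run succeeds with probability tending to one.

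By (\ref{eq:V}), the total cost of the shifts is
\begin{align*}
a:=\frac12\sum_i\|V_i\|^2&=(1+o(1))\sum_i\frac{sA_i^2}{2\omega L}\\
&\le\frac{1+o(1)}{1-\varepsilon}\cdot\frac{\beta s^2}2\int_{E'}^{\EB}\big(F(x)-x\big)dx+C_0\varepsilon\lambda w
\ \le\ \Delta(E)+C_1\varepsilon\Delta .
\end{align*}
Here we used (\ref{eq:dPhi}) and Lemma~\ref{lem:geom}. The constants $C_0,C_1$ do not depend on $\varepsilon\le1/2$.

It remains to remove the shifts. The shift vector $v^i$ of the $i$-th seed depends only on the instance and on earlier seeds. Given the instance, the density of the shifted seeds relative to standard Gaussian seeds, evaluated at $(\xi^i+v^i)_i$, is
\[
\exp\sum_i\Big(\langle v^i,\xi^i\rangle+\tfrac12\|v^i\|^2\Big).
\]
By Fact~\ref{fact}, its logarithm divided by $K$ tends to $a$ as $K\to\infty$. Consider the event that the shifted run succeeds and that this density is at most $e^{K(a+\varepsilon\Delta)}$. With probability tending to one over the instance, it has conditional probability at least $1/2$. On such instances $p_K(E)\ge\frac12e^{-K(a+\varepsilon\Delta)}$. Rescaling $\varepsilon$ proves Proposition~\ref{prop:ach}.

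\subsection{Derivation of Proposition \ref{prop:ber}}

For achievability, choose $E>\EG$ with $P_b(E)<P$, and output the signs of $x+S^\top z$ at the last state. In the shifted run the limiting BER is below $P$, and the same change of measure applies.

For the converse, treat the hard decisions $\hat b$ as the request at stage $j+1$. Lemma~\ref{lem:mf}(b) gives $\langle\hat b,b\rangle\le\|\tanh h_j\|_1+CuK$. If $\hat E_j>\EU$, then (\ref{eq:f2}) shows that the BER is at least $P_b(\EU)-Cu$. In the hard phase $\Phi(\EU)-\Phi(\EG)>\Delta$, so (\ref{eq:dPhi}) and Lemma~\ref{lem:geom} give $\EU-\EG\ge cw$. Since $u/w\to0$, this BER exceeds $P$ near the critical point. Outside the exceptional set, success therefore requires $\hat E_j\le\EU$, and (\ref{eq:final}) applies.

\section{Conclusion}

Near the critical point of the binary CDMA channel with Gaussian spreading, the replica potential determines the probability of rare detection paths on a typical instance. To leading order, no detector with $o(K)$ stages climbs the barrier at a smaller cost than the rise of the potential, and a perturbed BP detector climbs it at that cost. The agreement between static and dynamical analysis discussed in \cite{MO} therefore extends, in this regime, from the stationary points of the potential to its values.

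Both arguments use the flatness condition $\eta\to0$. We have not determined the optimal exponent away from the critical point, nor whether $\Delta$ remains a lower bound there.

\appendices

\section{Derivation of Lemma \ref{lem:geom}}\label{app:geom}

Fixed points of $F$ correspond to solutions of $\chi_\beta(s):=1/s-\beta M(s)=\sigma^2$. At $\beta=\beta_c$ we have $\chi_\beta'\le0$ with isolated zeros. So $\chi_\beta$ decreases strictly from $\infty$ to $0$. Hence $\sigma_c^2>0$, and $E_c:=M(s_c)$ is the only fixed point at the critical point. By compactness, all fixed points tend to $E_c$ as $(\beta,\sigma)\to(\beta_c,\sigma_c)$.

By analyticity, $-s^2M'(s)$ is strictly monotone on each side of $s_c$, locally. For $\beta$ slightly above $\beta_c$, the function $\chi_\beta$ therefore increases on exactly one interval near $s_c$. Any $\sigma^2$ strictly between its values at the ends of that interval gives three simple fixed points.

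By (\ref{eq:dPhi}), $F''(E_c)=0$ at the critical point. Since $F(E)-E$ vanishes at $\EU$ and $\EB$, we get $\eta\le\max_I|F''|\to0$.

Finally, apply the Weierstrass preparation theorem near $(E_c,\beta_c,\sigma_c)$. It writes $F(E)-E$ as a nonvanishing analytic function times a polynomial in $E$ of fixed degree. Rescale $[\EU,\EB]$ to $[0,1]$. All norms on polynomials of that degree are equivalent. This gives (\ref{eq:flat}) and $\int_{\EU}^{\EB}(F(E)-E)\,dE\ge c\lambda w$. The bounds on $\Delta$ follow from (\ref{eq:dPhi}).

\section{Derivation of Lemma \ref{lem:tap}}\label{app:tap}

We use Gordon's inequality \cite{Gordon}, in the form of \cite[Theorem 3]{TOH}. Let the matrix $\mathsf A$ and the vectors $\mathsf g,\mathsf g'$ be standard Gaussian. For a compact set of vectors $a$ and a continuous function $\psi$,
\[
\Pr\Big[\min_a\big(\|\mathsf Aa\|+\psi(a)\big)<x\Big]\le2\Pr\Big[\min_a\big(\|a\|\|\mathsf g'\|+\langle \mathsf g,a\rangle+\psi(a)\big)\le x\Big].
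\]
Take $\mathsf A=[\sqrt NS,n]$ and $a=((b-m)/\sqrt N,\sigma)$, so that $\mathsf Aa=y-Sm$. Restrict to $\big|\|b-m\|^2/K-E\big|\le\epsilon$, and put $s=\Gamma(E)$. We have $\max_m(\Ent(m)+\langle h,m\rangle)=\sum_k\ln\cosh h_k$. Hence, with probability tending to one, all such $m$ satisfy
\[
-\sqrt{sN}\,\|y-Sm\|+\Ent(m)+s\langle b,m\rangle\le-N+K\int\mathrm Dz\,\ln\cosh(s+\sqrt sz)+C\epsilon K .
\]
Now use
\begin{gather*}
-\frac{\|y-Sm\|^2}{2\sigma^2}\le-\sqrt{sN}\,\|y-Sm\|+\frac{\sigma^2sN}2,\\
K-\langle b,m\rangle=\|b-m\|^2+\langle b-m,m\rangle,\qquad K-\|m\|^2=\|b-m\|^2+2\langle b-m,m\rangle,
\end{gather*}
together with $\beta sE=1-\sigma^2s$. We obtain $\Psi(m)\le-K\Phi(E)+C|\langle b-m,m\rangle|+C\epsilon K$. Finitely many such intervals cover $0\le E\le4$, and $\epsilon$ is arbitrary.

\section{Derivation of Lemma \ref{lem:mf}}\label{app:mf}

(a) The uniform distribution on $\mathcal C\cap\{-1,1\}^K$ has its mean in $\mathcal C$. By subadditivity of entropy, this set has at most $2^Ke^{\Ent(m)}$ points. On it, $\ell\le\ell(m)+C\epsilon K$.

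For the normalization, apply the Gibbs variational principle to the product measure with an arbitrary mean $m'$. Under that measure $\E\|P_\V(b-m')\|^2\le\dim\V$. Hence
\[
\ln\sum_b2^{-K}e^{\ell(b)}\ge\ell(m')+\Ent(m')-C\dim\V .
\]
This proves (a).

(b) Let $h=\nabla\ell(m)$ and $a=\tanh h-m$. The function $\Ent+\langle h,\cdot\rangle$ is $1$-strongly concave and has its maximum at $\tanh h$. For $0\le x\le1$, moving from $m$ to $m+xa$ therefore increases $\ell+\Ent$ by at least $(x/2-Cx^2)\|a\|^2$. With a small constant $x$, part (a) gives
\[
\ln\pi(\mathcal C)\le-c\|a\|^2+C\epsilon K+o(K).
\]
For $b\in\mathcal C$ we have $\|P_\V(b-\tanh\nabla\ell(b))\|\le\|a\|+C\epsilon\sqrt K$. Cover the cube by $(3/\epsilon)^{\dim\V}=e^{o(K)}$ sets $\mathcal C$, with $\epsilon=\Delta$. Summing over those with $\|a\|\ge C'u\sqrt K$, for a large constant $C'$, proves (b).

\section{Derivation of Lemma \ref{lem:field}}\label{app:field}

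We use Gaussian conditioning \cite{Bolthausen,BM} in an orthonormal basis, as in \cite{LiWei}. Condition on $b$ and the seed. Let $\mathsf A=[\sqrt NS,n]$ and $\mathsf b=(b/\sqrt N,\sigma)$, so that $y=\mathsf A\mathsf b$. Embed $\R^K$ in $\R^{K+1}$, and let $\mathsf e$ be the last coordinate vector. Put $\hat\X_j=\X_j+\mathrm{span}(\mathsf b)$.

\emph{Stages $j\le\tau$.} Stage $i$ adds a unit vector $z_i\perp\Z_{i-1}$. At stage $0$, and at a request for a product with $S$, it also adds a unit vector $\hat x_i\perp\hat\X_{i-1}$. Given the past, $P_\Z^\perp\mathsf A$ is standard Gaussian on $\Z^\perp\times\hat\X^\perp$. Therefore
\[
P^\perp_{\Z_{i-1}}\mathsf A\hat x_i=\chi_iz_i,\qquad \mathsf A^\top z_i=\chi_i\hat x_i+P^\perp_{\hat\X_i}\mathsf g_i .
\]
Here $\chi_i^2$ is chi-squared with $N-i$ degrees of freedom. The vector $\mathsf g_i$ is standard Gaussian and independent of the past; its component in $\hat\X_i$ is supplied by auxiliary randomness. At the other stages, the second identity holds with $\hat x_i=0$.

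In matrix form,
\[
\mathsf A^\top[z_i]=\sqrt N[\hat x_i]+[\mathsf g_i]+\mathsf R,
\]
where $\mathsf R$ has columns $(\chi_i-\sqrt N)\hat x_i-P_{\hat\X_i}\mathsf g_i$. The coefficients $\langle\hat x_l,\mathsf g_i\rangle$, $l\le i$, are independent standard normal variables, or zero when $\hat x_l=0$. There are only $o(K)$ columns. Gaussian tail bounds and nets of size $e^{o(K)}$ thus give
\[
\|\mathsf R\|+\big\|[\mathsf g_i]^\top\mathsf e\big\|\le Cu\sqrt K
\]
outside a set of probability $e^{-3K\Delta}$. On the event of the lemma we also get $\|[\mathsf g_i]\|\le C\sqrt K$.

Put $\gamma_i=\langle\hat x_i,\mathsf e\rangle/\sigma$. Up to errors that vanish with $K/N-\beta$,
\[
\sum_{i\le j}\gamma_i\hat x_i=P_{\hat\X_j}\mathsf e/\sigma=\hat s_jP^\perp_{\X_j}\mathsf b,\qquad \sum_{i\le j}\gamma_i^2=\hat s_j .
\]
Since $n=\mathsf A\mathsf e$, the vector $(\langle z_i,n\rangle)_{i\le j}$ equals $\sigma\sqrt N\gamma+O(u\sqrt K)$. From now on, keep only the first $K$ coordinates of $\mathsf g_i$. We obtain $S^\top P_{\Z_j}n/\sigma=\hat s_jP^\perp_{\X_j}b+\sum_{i\le j}\gamma_i\mathsf g_i+O(u\sqrt K)$, and hence
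\begin{equation}\label{eq:h}
h_j=\hat s_jb+\sum_{i\le j}\gamma_i\mathsf g_i+O(u\sqrt K).
\end{equation}

\emph{Stages $j>\tau$.} Put $\bar n=-Bb/\bar\sigma$ and $\bar{\mathsf b}=(b/\sqrt N,\bar\sigma)$. By the covariance of $B$, the matrix $[\sqrt NB,\bar n]$ is standard Gaussian on $\Z_*^\perp\times(\X_*+\mathrm{span}(\bar{\mathsf b}))^\perp$. The preceding argument applies to it. It gives coefficients with $\sum_{\tau<i\le j}\gamma_i^2=\hat s_j-\hat s_\tau$ and
\[
\|P_{\Z_j}\bar n\|=\bar\sigma\sqrt{N(\hat s_j-\hat s_\tau)}+O(u\sqrt K),
\]
which is (\ref{eq:f3}). It also gives
\[
B^\top P_{\Z_j}\bar n/\bar\sigma=\bar\Gamma(\hat E_j)P^\perp_{\X_j}b-\bar\Gamma(E_*)P^\perp_{\X_*}b+\sum_{\tau<i\le j}\gamma_i\mathsf g_i+O(u\sqrt K).
\]
Differentiating (\ref{eq:ell}), we find that (\ref{eq:h}) holds for $j>\tau$ as well.

\emph{Concentration.} Take a deterministic bounded vector $\gamma$, and put $\hat s_j=\sum_{i\le j}\gamma_i^2$. The main terms of (\ref{eq:h}) at stages $t$ and $j$ are then the fields of two nested scalar Gaussian channels. For them, the square of the left side of (\ref{eq:f1}) has mean $K(M(\hat s_t)-M(\hat s_j))$. The left side of (\ref{eq:f2}) has mean $K(1-2\mathcal Q(\sqrt{\hat s_j}))$.

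As functions of $[\mathsf g_i]$, these two left sides are Lipschitz with constants $C$ and $C\sqrt K$. Gaussian concentration gives the stated deviations, with failure probability $e^{-3K\Delta}$. A union bound over $j$ and over a $u$-net of vectors $\gamma$, of size $e^{o(K)}$, extends this to the actual $\gamma$.

\section{Derivation of Lemma \ref{lem:nest}}\label{app:nest}

Follow the two states through their last $n_0$ BP steps. At any of these steps, let $E,E'$ be the levels and $\delta=|E-E'|=O(1/L)$. Put
\[
x:=\E[(b-X)(b-X')]-\min\{E,E'\}.
\]
Then $\Var(G-G')=\beta(\delta-2x)$, so $x\le\delta/2$.

For fixed levels, the next value $x^+$ is a function of $x$ that vanishes at $x=0$. By Gaussian interpolation, its derivative is
\begin{equation}\label{eq:kappa}
\beta\E[WW']=\frac{F'(E)+F'(E')}{2}-\frac\beta2\E(W-W')^2\ \ge0 .
\end{equation}
Since $\sigma>0$, the correlation of $G$ and $G'$ stays away from $-1$. Hence $\Var(G'|G)\ge c(\delta-2x)-C\delta^2$. Moreover
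\[
\E(W-W')^2\ge\E\Var(W'|b,G)\ge c\Var(G'|G).
\]
Indeed, the ratio of the last two variances is continuous and positive, and it tends to $\E\dot W'^2>0$ as $\Var(G'|G)\to0$.

Average (\ref{eq:kappa}) between $0$ and $x$, and use $\delta-x\ge|x|$. This gives
\[
|x^+|\le|x|\big(1+a-c|x|\big),\qquad a:=C(\lambda/w+L^{-2})=o(1/L).
\]
While $|x|\ge2a/c$, each step increases $1/|x|$ by at least $c/2$. Once $|x|\le4a/c$, this bound persists. After $n_0$ steps, therefore, $|x|\le C(a+1/n_0)=o(1/L)$.

The first claim follows. For the second, Taylor expansion gives $\E(W-W')^2=\beta\delta\,\E\dot W^2+o(1/L)$, and we use (\ref{eq:kappa}) and (\ref{eq:omega}). The expectation in the third claim is a Lipschitz function of the levels and of the covariance, by Gaussian interpolation. It vanishes for nested states with $E_{\alpha'}\le E_\alpha$, and the actual parameters are within $o(1/L)$ of such a pair.

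\section{Derivation of Lemma \ref{lem:chain}}\label{app:chain}

Put $y_j(\alpha'):=\Cov(Y_j,G_{\alpha'})$. Write $e_\alpha=(r_\alpha-m_\alpha)-G_\alpha$ and integrate by parts. Lemma~\ref{lem:nest} gives
\[
\beta\rho_{\alpha'+}(H_0)=\kappa_{\alpha\alpha'}\Cov(G_\alpha,G_{\alpha'})+o(1/L).
\]
Subtracting $\Cov(G_\alpha,G_{\alpha'+})$, we get $y_0(\alpha'+)=-k/(sL)+o(1/L)$. As in (\ref{eq:stein}),
\[
y_{j}(\alpha'+)=\beta\rho_{\alpha'+}(H_j)=\kappa_{\alpha\alpha'}\,y_{j-1}(\alpha')+o(1/L)\,y_{j-1}(\alpha)\qquad(j\ge1).
\]
We iterate this backward along the predecessors of $\alpha'$ and of $\alpha$. At most $L+2$ predecessors are involved, so Lemma~\ref{lem:nest} applies throughout. The predecessors of $\alpha$ have separation $o(1)$. The result is
\begin{equation}\label{eq:y}
y_j(\alpha')=-\frac{k}{sL}e^{-kj/L}+o(1/L),\qquad y_j(\alpha)=o(1/L),
\end{equation}
and the first formula holds for $\alpha'+$ as well. This proves the part of (\ref{eq:R}) that concerns $H_j$.

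For $j\ge1$, integration by parts gives
\[
\rho_{\alpha'+}(W_*H_j)=\E[W_*W_\alpha W_{\alpha'}]\,y_{j-1}(\alpha')+o(1/L).
\]
The other terms are products of a covariance $y_{j-1}=O(1/L)$ and an expectation that tends to zero. For $j=0$, $\rho_{\alpha'+}(W_*H_0)\to\E W^3/s$. With (\ref{eq:omega}), this completes (\ref{eq:R}). Also, $\rho_{\alpha'+}(Y_j)=-\E[W_{\alpha'}]y_j(\alpha')=O(1/L)$.

It remains to compute the covariances. We have
\[
\Var\,Y_0=\beta\|H_0\|^2-2\beta\rho_\alpha(H_0)+1/s_\alpha\ \to\ \omega/s .
\]
For $j,j'\ge1$, integration by parts and (\ref{eq:y}) give
\begin{align*}
\Cov(Y_0,Y_j)&=-\beta\E[W_\alpha^2e_\alpha Y_{j-1}]-y_j(\alpha)=o(1/L),\\
\Cov(Y_j,Y_{j'})&=\kappa_{\alpha\alpha}\Cov(Y_{j-1},Y_{j'-1})+o(1/L^2).
\end{align*}
Iterating the second relation proves (\ref{eq:Ycov}).

\begin{thebibliography}{99}
\bibitem{Tanaka} T. Tanaka, ``A statistical-mechanics approach to large-system analysis of CDMA multiuser detectors,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, 2002.
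\bibitem{GuoVerdu} D. Guo and S. Verd\'u, ``Randomly spread CDMA: Asymptotics via statistical physics,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, 2005.
\bibitem{ReevesPfister} G. Reeves and H. D. Pfister, ``The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019.
\bibitem{BKMMZ} J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborov\'a, ``Optimal errors and phase transitions in high-dimensional generalized linear models,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~116, 2019.
\bibitem{Kabashima} Y. Kabashima, ``A CDMA multiuser detection algorithm on the basis of belief propagation,'' \emph{J. Phys. A}, vol.~36, 2003.
\bibitem{BM} M. Bayati and A. Montanari, ``The dynamics of message passing on dense graphs, with applications to compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
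\bibitem{Bolthausen} E. Bolthausen, ``An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model,'' \emph{Commun. Math. Phys.}, vol.~325, 2014.
\bibitem{MO} K. Mimura and M. Okada, ``Generating functional analysis for iterative CDMA multiuser detectors,'' arXiv:1103.1439.
\bibitem{ZK} L. Zdeborov\'a and F. Krzakala, ``Statistical physics of inference: Thresholds and algorithms,'' \emph{Adv. Phys.}, vol.~65, 2016.
\bibitem{AFUZ} F. Antenucci, S. Franz, P. Urbani, and L. Zdeborov\'a, ``Glassy nature of the hard phase in inference problems,'' \emph{Phys. Rev. X}, vol.~9, 2019.
\bibitem{CMW} M. Celentano, A. Montanari, and Y. Wu, ``The estimation error of general first order methods,'' in \emph{Proc. COLT}, 2020.
\bibitem{MW} A. Montanari and Y. Wu, ``Statistically optimal first order algorithms: A proof via orthogonalization,'' arXiv:2201.05101.
\bibitem{FJSW} D. Fu, C. Jones, Y. Sohn, and A. S. Wein, ``Degree-$o(n)$ optimality of approximate message passing,'' arXiv:2611.35830.
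\bibitem{SER} M. Simchowitz, A. El Alaoui, and B. Recht, ``Tight query complexity lower bounds for PCA via finite sample deformed Wigner law,'' in \emph{Proc. STOC}, 2018.
\bibitem{BWZ} G. Ben Arous, A. S. Wein, and I. Zadik, ``Free energy wells and overlap gap property in sparse PCA,'' in \emph{Proc. COLT}, 2020.
\bibitem{FP} A. S. Bandeira, A. El Alaoui, S. B. Hopkins, T. Schramm, A. S. Wein, and I. Zadik, ``The Franz--Parisi criterion and computational trade-offs in high dimensional statistics,'' in \emph{Proc. NeurIPS}, 2022.
\bibitem{MMU} C. M\'easson, A. Montanari, and R. Urbanke, ``Maxwell construction: The hidden bridge between iterative and maximum a posteriori decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, 2008.
\bibitem{GWSV} D. Guo, Y. Wu, S. Shamai, and S. Verd\'u, ``Estimation in Gaussian noise: Properties of the minimum mean-square error,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
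\bibitem{Yang} G. Yang, ``Tensor programs III: Neural matrix laws,'' arXiv:2009.10685.
\bibitem{CFLM} M. Celentano, Z. Fan, L. Lin, and S. Mei, ``Mean-field variational inference with the TAP free energy: Geometric and statistical properties in linear models,'' arXiv:2311.08442.
\bibitem{CD} S. Chatterjee and A. Dembo, ``Nonlinear large deviations,'' \emph{Adv. Math.}, vol.~299, 2016.
\bibitem{EG} R. Eldan and R. Gross, ``Decomposition of mean-field Gibbs distributions into product measures,'' \emph{Electron. J. Probab.}, vol.~23, 2018.
\bibitem{Gordon} Y. Gordon, ``On Milman's inequality and random subspaces which escape through a mesh in $\R^n$,'' in \emph{Geometric Aspects of Functional Analysis}, Springer, 1988.
\bibitem{TOH} C. Thrampoulidis, S. Oymak, and B. Hassibi, ``Regularized linear regression: A precise analysis of the estimation error,'' in \emph{Proc. COLT}, 2015.
\bibitem{LiWei} G. Li and Y. Wei, ``A non-asymptotic distributional theory of approximate message passing for sparse and robust regression,'' arXiv:2401.03923.
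\end{thebibliography}

\end{document}
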